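\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Sat}{Sat}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cT}{{\mathcal T}}

\begin{document}

\title{The Distance of Locally Recoverable Codes with Many Recovering Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a locally recoverable code with availability, each symbol can be computed from any one of $t$ disjoint sets of at most $r$ other symbols. Known bounds show that such a code of length $n$ and dimension $k$ misses the Singleton bound by at least about $k/(r-1)$ when $t$ is large, and at low rates they stop improving as $t$ grows. We prove that for fixed $r\ge2$ and $0<\alpha<r-1$, every code with $t\ge (n/k)^\alpha$, linear or not, misses it by at least $(1-o(1))k/(r-1-\alpha)$ as $k,t\to\infty$. This is asymptotically exact for $\alpha<1$ and $k=o(\log n)$. We also show that the Kruglik--Frolov bound for linear codes is attained, at a suitable length and field size, for all $k,r,t\ge2$.
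\end{abstract}

\section{Introduction}
Codes for distributed storage are often required to rebuild a lost symbol from a few others \cite{Gop}. If this can be done in several disjoint ways, popular data can be read by several users at once \cite{WZ,RPDV}. This paper studies what a very large number of such ways costs in minimum distance.

\vspace*{.1in}
\noindent{\sc Definition:} Let $Q$ be an alphabet of size $q$. A code $\cC\subseteq Q^n$ of size $q^k$ is an $(n,k,r,t)$ {\em locally recoverable (LRC) code} if every $v\in[n]$ has $t$ pairwise disjoint {\em recovering sets} $R\subseteq[n]\setminus\{v\}$ of size at most $r$, meaning that the symbol of a codeword in position $v$ is a function of its symbols in $R$.
\vspace*{.1in}

We assume throughout that $r\ge2$. It is convenient to describe the minimum distance $d$ by the {\em Singleton defect}
$$\Delta=n-k+1-d .$$

\begin{theorem}\label{thm:known}
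Every $(n,k,r,t)$ LRC code satisfies
\begin{equation}\label{eq:rate}
k/n\le (t+1)^{-1/r}
\end{equation}
and, for integer $k$,
\begin{equation}\label{eq:tb}
\Delta\ge\sum_{i=1}^t\Big\lfloor\frac{k-1}{r^i}\Big\rfloor .
\end{equation}
If the code is linear and $t\ge2$, then
\begin{equation}\label{eq:kf}
\Delta\ge\Big\lfloor\frac{k-2}{r-1}\Big\rfloor .
\end{equation}
\end{theorem}

Bounds \eqref{eq:rate} and \eqref{eq:tb} are due to Tamo and Barg \cite{TB}, and \eqref{eq:kf} is due to Kruglik and Frolov \cite{KF}. Further bounds for linear codes, based on shortening, are given in \cite{BK}. Long codes of large distance were obtained from expanders in \cite{TBF,KF} for $t\le r$.

The sum in \eqref{eq:tb} stops growing once $t$ exceeds $\log_r k$, and \eqref{eq:kf} does not involve $t$. So these bounds leave open the possibility that at low rates all further recovering sets are free. We ask how long they remain free, and what they cost afterwards. Our main result says that $(n/k)^\alpha$ recovering sets cost at least as much as lowering the locality from $r$ to $r-\alpha$.

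\begin{theorem}\label{thm:main}
For every $r\ge2$, $0<\alpha<r-1$ and $\epsilon>0$ there is a constant $K$ with the following property. Every $(n,k,r,t)$ LRC code, over any alphabet, with $k,t\ge K$ and $t\ge(n/k)^\alpha$ satisfies
\begin{equation}\label{eq:main}
\Delta\ge\Big(\frac1{r-1-\alpha}-\epsilon\Big)k .
\end{equation}
\end{theorem}

We complement this bound with two constructions.

\begin{theorem}\label{thm:random}
For every $r\ge2$ there is $c>0$ such that the following holds. Let $0<\alpha\le1$ and $\alpha<\alpha'<r-1$. For all large $n$ and all integers $1\le k\le\frac{\alpha'-\alpha}2\log_2n$, there is a linear $(n,k,r,\lfloor cn^\alpha\rfloor)$ LRC code over a field of size at most $32n^{r-\alpha}$ with
$$\Delta\le\frac{k-1}{r-1-\alpha'} .$$
\end{theorem}

\begin{theorem}\label{thm:graph}
For every $r\ge2$ there is $C$ such that the following holds. For all integers $k,t\ge2$ and all $0<\epsilon\le\frac1{2r}$, there is a linear $(n,k,r,t)$ LRC code of some length $n\le(kt)^{C/\epsilon}$, over a large field, with
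$$\Delta\le(1+\epsilon)\frac{k-2}{r-1} .$$
\end{theorem}

\noindent{\sc Remarks:}

\noindent 1. For example, if $r=2$ and $t\ge\sqrt{n/k}$, with $k,t\to\infty$, then Theorem~\ref{thm:known} gives $d\le n-(2-o(1))k$, while \eqref{eq:main} gives $d\le n-(3-o(1))k$. The bound also applies at constant rate. For every sufficiently large fixed $t$, long codes of rate $R\ge t^{-1/\alpha}$ and relative distance $\delta$ satisfy
$$R\le\Big(1-\frac1{r-\alpha}+\epsilon\Big)(1-\delta),$$
whereas \eqref{eq:kf} gives the coefficient $1-1/r$. For $\alpha<1$ such codes exist, since the rate $r/(r+t)$ is achievable \cite{WZL}. We know of no earlier alphabet-independent bound that improves the constant $1/(r-1)$ at the rates $t^{-1/\alpha}$, $\alpha<1$, as $t\to\infty$. The constant $K$ is large, and we claim no improvement for small $t$.

\vspace*{.05in}\noindent 2. {\sc On tightness of the bound} \eqref{eq:main}. Fix $r$ and $0<\alpha<1$. Let $t=n^{\alpha+o(1)}$, and let the integer $k$ tend to infinity with $k=o(\log n)$. Applying Theorems~\ref{thm:main} and \ref{thm:random} with exponents slightly below and slightly above $\alpha$, we find that the least defect of an $(n,k,r,t)$ LRC code, over all alphabets, is
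$$(1+o(1))\frac{k}{r-1-\alpha}.$$
For $r\ge3$ the same holds with $\alpha=1$, provided that $t\le cn$. This case includes locally correctable codes, for which $t$ is proportional to $n$. We do not know whether \eqref{eq:main} is tight for larger $k$, or for $\alpha>1$.

\vspace*{.05in}\noindent 3. {\sc On tightness of the bound} \eqref{eq:kf}. Taking $\epsilon<1/k$ in Theorem~\ref{thm:graph} shows that \eqref{eq:kf} is attained for all $k,r,t\ge2$. Thus additional recovering sets are free if the length may be chosen freely. More precisely, consider the shortest code with $\Delta\le(1+\epsilon)k/(r-1)$, where $0<\epsilon\le\frac1{2r}$ is fixed and $k,t$ are large. Theorem~\ref{thm:main} with $\alpha=(r-1)\epsilon$ and Theorem~\ref{thm:graph} place its length between $kt^{1/((r-1)\epsilon)}$ and $(kt)^{C/\epsilon}$.

\vspace*{.05in}\noindent 4. {\sc On the method.} As in \cite{TB}, we repeatedly find a set of coordinates with a large expansion ratio. We replace the closure used there by an operation defined through entropy; closure and entropy are compared as bounds on the dimension in \cite{DGGW}. To find the sets we use the balanced trees of Bukh and Conlon \cite{BC}. Counting such trees by their sets of leaves is the method by which Janzer, Sudakov and Tomon \cite{JST} find small dense subgraphs, and theirs is the closest earlier argument. Density alone is not enough here, because in a nonlinear code recovery works in one direction only, and many relations may recover the same symbol. Lemmas~\ref{lem:tree} and \ref{lem:many} deal with this difficulty.

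\section{An Upper Bound on the Minimum Distance}
\subsection{Saturated sets}
For $A\subseteq[n]$, let $h(A)$ be the entropy, in base $q$, of the restriction to $A$ of a uniformly random codeword. Write $h(A\mid B)=h(A\cup B)-h(B)$. If $h(T)<k$, then two distinct codewords agree on $T$, so
\begin{equation}\label{eq:dist}
h(T)<k\quad\Longrightarrow\quad d\le n-|T| .
\end{equation}

We will condition on sets of coordinates, so we work in a slightly more general setting. A {\em system of locality} $\rho$ consists of a finite set $V$ of vertices, a function $h$ on its subsets, and a list of {\em checks}. The function $h$ is nondecreasing and submodular, with $h(\emptyset)=0$ and $h(v)\le1$ for $v\in V$. A check is a pair $(v,R)$ with $R\subseteq V\setminus\{v\}$, $|R|\le\rho$ and $h(v\mid R)=0$. We call $v$ its {\em head}, $R$ its recovering set, and the elements of $R\cup\{v\}$ its vertices. Checks with the same head must have disjoint recovering sets.

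Fix an integer $\rho\ge2$ and a rational number $\beta=a/\ell\in(0,1)$, and put
$$\theta=\rho-\beta>1,\qquad \lambda=1-1/\theta .$$
For disjoint $P,F\subseteq V$ let $\nu(P\mid F)=|P|-h(P\mid F)$. This quantity is nonnegative, and it is additive when $P$ is adjoined to $F$ in several parts. Call $P$ {\em cheap over} $F$ if $1\le|P|\le\rho\ell$ and $h(P\mid F)\le\lambda|P|$. The last condition is equivalent to
\begin{equation}\label{eq:cheap}
|P|\le\theta\,\nu(P\mid F).
\end{equation}
A set is {\em saturated} if no set is cheap over it. Starting from $S$, adjoin cheap sets one at a time, according to any fixed rule, until a saturated set is reached. Denote this set by $\Sat(S)$. A saturated set $F$ contains every $v$ with $h(v\mid F)\le\lambda$. In particular, $\Sat(S)$ contains the closure of $S$ in the recovering graph of \cite{TB}.

The following lemma is proved in Section~\ref{sec:exp}.

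\begin{lemma}\label{lem:exp}
For every $\gamma\in(\beta,1)$ and every positive integer $\Lambda$ there is $K_0$ with the following property. Let $n,s$ be integers with $s\ge K_0$ and $x=n/s\ge K_0$, and let $\tau=\lceil x^\gamma\rceil$. Suppose that a system of locality $\rho$ has at most $n$ vertices, at least $n\tau/4$ checks, and at most $\tau$ checks with any given head. Then there is a set $S$, possibly empty, with $|S|\le s$ and $|\Sat(S)|>\Lambda|S|$.
\end{lemma}

\subsection{Proof of the bound \eqref{eq:main}}
Put $j=\lceil\alpha\rceil-1$ and $\rho=r-j\ge2$. Choose $0<\beta<\gamma<\alpha-j$ with $\beta$ rational, and an integer $\Lambda\ge8$. Since $1/\lambda=1+1/(r-1-j-\beta)$, we can make these choices so that
\begin{equation}\label{eq:choice}
\frac{1-3/\Lambda}{\lambda+1/\Lambda}-\frac1\Lambda\ \ge\ 1+\frac1{r-1-\alpha}-\epsilon .
\end{equation}
Let $s=\lfloor k/\Lambda\rfloor$, $x=n/s$ and $\tau=\lceil x^\gamma\rceil$. By \eqref{eq:rate} we have $n/k\ge K^{1/r}$. So by taking $K$ large we may assume that $s$, $x$ and $n/k$ exceed any given constant. In particular, $s\ge\rho\ell$.

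First we reduce the locality to $\rho$. Let $T_0$ contain each coordinate independently with probability $1/x$. A recovering set $R$ satisfies $|R\setminus T_0|\le\rho$ with probability at least $x^{-j}$, and these events are independent for the $t$ sets of one coordinate. For large $x$,
$$tx^{-j}\ge\big(x/(2\Lambda)\big)^\alpha x^{-j}\ge2\tau .$$
By the Chernoff bound, a coordinate has fewer than $\tau$ such sets with probability at most $1/8$. By Markov's inequality we can fix $T_0$ so that $|T_0|\le2s$ and at least $n/2$ coordinates have $\tau$ such sets. Retain exactly $\tau$ of these sets for each of these coordinates.

Let $T\supseteq T_0$ with $|T|\le n/4$. The set $[n]\setminus T$, the function $h(\cdot\mid T)$ and the checks $(v,R\setminus T)$, where $v\notin T$ and $R$ is a retained set of $v$, form a system to which Lemma~\ref{lem:exp} applies. A {\em round} consists of adjoining to $T$ the set $S$ given by the lemma, and then, one at a time, the cheap sets that make up the rest of $\Sat(S)$. Each round enlarges $T$. Start from $T_0$ and perform rounds until $|T|>n/4$.

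This produces a chain of sets in which each step adds at most $s$ coordinates. Let $T$ be any set in the chain. The cheap sets contribute at most $\lambda|T|$ to $h(T)$, and the sets $S$ of the completed rounds contribute at most $|T|/\Lambda$. The set $T_0$ and the set $S$ of the current round contribute at most $3s$. Hence
$$h(T)\le(\lambda+1/\Lambda)|T|+3s .$$
Put $L=(k-3s)/(\lambda+1/\Lambda)$, so that $|T_0|<L\le n/4$. The last set $T$ in the chain with $|T|<L$ satisfies $h(T)<k$ and $|T|\ge L-s$. By \eqref{eq:dist} we get $n-d\ge L-s$, and \eqref{eq:main} follows from \eqref{eq:choice}. \hfill$\blacksquare$

\section{Sets with a Large Expansion Ratio:\\ Proof of Lemma \ref{lem:exp}}\label{sec:exp}
Throughout this section we suppose, for a contradiction, that
\begin{equation}\label{eq:small}
|\Sat(S)|\le\Lambda|S|\quad\text{whenever }|S|\le s .
\end{equation}
The constants $C_0,C_1,\dots$ depend only on $\rho,\ell,\Lambda$. We take $K_0$ large enough for all the estimates below. In particular, $\tau$ is large and $\tau\le x$.

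\subsection{Removing atypical checks}
The case $S=\emptyset$ of \eqref{eq:small} shows that no recovering set is empty. We also have the following fact.

\vspace*{.05in}
$(*)$ {\em If a saturated set $F$ contains two vertices of the recovering set of a check, then it contains the head.}
\vspace*{.05in}

Otherwise the vertices of the check outside $F$ form a set $P$ with $1\le|P|\le\rho-1\le\theta$ and $\nu(P\mid F)\ge1$, which is cheap.

By $(*)$, a check whose recovering set contains distinct vertices $u,w$ has its head in $\Sat(\{u,w\})$. A check is determined by its head and one vertex of its recovering set. Hence two distinct vertices lie together in at most $2\Lambda+2$ checks. With $C_0=\rho\ell(2\Lambda+2)$, this gives:

\vspace*{.05in}
$(**)$ {\em If $w\notin Z$ and $|Z|\le\rho\ell$, then at most $C_0$ checks contain both $w$ and a vertex of $Z$.}
\vspace*{.05in}

\begin{lemma}\label{lem:clean}
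There is a multigraph $\Gamma$ on a subset of $V$ whose edges correspond to distinct checks, each edge joining two distinct vertices of the recovering set of its check, such that:
\begin{enumerate}
\item[(i)] $\Gamma$ has at least $n\tau/8$ edges and minimum degree at least $\tau/16$;
\item[(ii)] $h(v\mid w)>\lambda$ for every check $(v,R)$ of $\Gamma$ and every $w\in R$;
\item[(iii)] every vertex of $V$ lies in at most $C_1x$ checks of $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
If $h(v\mid w)\le\lambda$, then $v\in\Sat(\{w\})$. So at most $\Lambda n$ checks violate (ii), and we discard them. They include all checks with $|R|=1$.

Note that $|V|\ge n/4\ge s$. Let $X$ consist of the $s$ vertices that lie in the most recovering sets, and let $F=\Sat(X)$. We count the checks $(v,R)$ for which $R$ meets $F$. At most $\Lambda s\tau\le\Lambda n$ of them have $v\in F$. If $v\notin F$, then $R$ contains a vertex $w\notin F$. Suppose that one vertex $w$ arises in this way from more than $C_0$ checks. By $(**)$ we can choose $\ell$ of them that pairwise share only $w$. Their vertices outside $F$ form a set $P$ with
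$$|P|\le1+\ell(\rho-1)\le\theta\ell,\qquad \nu(P\mid F)\ge\ell ,$$
which is impossible because $F$ is saturated.

So at most $(\Lambda+C_0)n$ checks have a recovering set that meets $X$, and we discard these too. By the choice of $X$, every vertex outside $X$ lies in at most $\rho(\Lambda+C_0)n/s$ recovering sets. Every vertex is also the head of at most $\tau\le x$ checks, so (iii) holds.

Represent each remaining check by an edge joining two vertices of its recovering set. Then repeatedly delete vertices of degree less than $\tau/16$, which removes at most $n\tau/16$ edges. Since $\tau$ is large, at least $n\tau/8$ edges remain.
\end{IEEEproof}

\subsection{Balanced trees}
We use a version of the trees of \cite{BC}. Put $b=\ell-a$. Take a path $w_0,w_1,\dots,w_{b+1}$ and attach $c_i$ further leaves to each inner vertex $w_i$, where
$$c_1+\dots+c_i=\lceil ia/b\rceil-1,\qquad 1\le i\le b .$$
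The resulting tree $\cT$ has $\ell$ edges and $a+1$ leaves. A run of $y$ consecutive inner vertices is incident with at least $y+1+(ya/b-1)=y/(1-\beta)$ edges. Splitting a set $U$ of inner vertices into maximal runs, we see that the number $e(U)$ of edges incident with $U$ satisfies
\begin{equation}\label{eq:bal}
|U|\le(1-\beta)\,e(U).
\end{equation}

A {\em copy} of $\cT$ is an incidence-preserving map from the vertices and edges of $\cT$ to those of $\Gamma$ with the following property: the checks assigned to two distinct edges have no common vertex, except for the image of the common endpoint when the edges are adjacent. We identify the vertices of $\cT$ with their images.

\begin{lemma}\label{lem:tree}
Let $F$ be a saturated set that contains the leaves of a copy of $\cT$. Suppose that each check $(v,R)$ of the copy with $v\in F$ satisfies $R\subseteq F$ or $R\cap F=\emptyset$. Then $F$ contains all vertices of $\cT$ and the heads of all checks of the copy.
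\end{lemma}

\begin{IEEEproof}
By $(*)$ it suffices to show that the set $U$ of vertices of $\cT$ outside $F$ is empty. Suppose not, and consider the $e=e(U)$ checks whose edges are incident with $U$. Call such a check {\em old} if its head is in $F$, and {\em new} otherwise. Let $g$ be the number of new checks, and let $P$ be the set of vertices of the $e$ checks that lie outside $F$. By \eqref{eq:bal},
\begin{equation}\label{eq:P}
|P|\le|U|+(\rho-2)e+g\le(\theta-1)e+g\le\rho\ell .
\end{equation}

We adjoin $P$ to $F$ in stages, beginning with the recovering sets of the old checks. These sets meet $U$, so by assumption they are disjoint from $F$. Their edges lie in a tree, so we can order them so that each shares at most one vertex with the union of the preceding ones. Thus, when an old check $(v,R)$ is reached, the current set $F'$ contains $v$, and $R\cap F'\subseteq\{w\}$ for some $w\in R$. Using $h(v\mid R)=0$ and Lemma~\ref{lem:clean}(ii), we obtain
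\begin{align*}
h(R\mid F')&\le h(w\mid F')+h(R\mid \{v,w\})\\
&=h(w\mid F')+h(R\mid w)-h(v\mid w)\\
&\le|R\setminus F'|-\lambda .
\end{align*}
So each old check contributes at least $\lambda$ to $\nu(P\mid F)$.

Next adjoin the recovering sets of the new checks, and finally their heads. These heads are distinct and lie in no recovering set of the copy, so each contributes $1$. Therefore
$$\theta\,\nu(P\mid F)\ge\theta\lambda(e-g)+\theta g=(\theta-1)e+g .$$
By \eqref{eq:cheap} and \eqref{eq:P}, the set $P$ is cheap over $F$, a contradiction.
\end{IEEEproof}

\subsection{Counting forests}
Since $\gamma>a/\ell$, we can fix $\eta>0$ with
\begin{equation}\label{eq:eta}
\gamma\big(\ell-\eta(\ell+1)\big)>a .
\end{equation}
Put $C_2=(\rho\ell+1)(2\Lambda)^{\ell+1}$, $m=\lfloor s/C_2\rfloor$ and $D=\lceil\ln^2x\rceil$. Then $m\ge1$ and $s\le2C_2m$.

A {\em forest} is a sequence of $m$ copies of $\cT$ such that checks of different copies have no common vertex. A vertex $v$ is {\em heavy} for a set $F$ if at least $D$ checks $(v,R)$ of $\Gamma$ have $R\cap F\ne\emptyset$. A forest is {\em spread} if, for every $F$ with $|F|\le s$, fewer than $\eta m$ of the heads of its checks are heavy for $F$.

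\begin{lemma}\label{lem:many}
There are at least $\big(\frac n4(\tau/16)^\ell\big)^m$ spread forests.
\end{lemma}

\begin{IEEEproof}
Map $\cT$ to $\Gamma$ at random, one edge at a time in a fixed order that keeps the mapped part connected. Send the first edge to a uniformly random oriented edge of $\Gamma$. Send each further edge to a uniformly random edge at the endpoint already placed. The uniform distribution on oriented edges is stationary for the random walk, so the image of every edge of $\cT$ is uniform among the edges of $\Gamma$. By Lemma~\ref{lem:clean}(i), each outcome has probability at most $n^{-1}(16/\tau)^\ell$. It therefore suffices to show that $m$ independent maps form a spread forest with probability at least $4^{-m}$.

By $(**)$, a map fails to be a copy with probability at most $16\ell C_0/\tau$. The checks of the preceding maps have at most $s$ vertices in total. By Lemma~\ref{lem:clean}(iii), the current map uses one of these vertices with probability at most $\ell sC_1x/(n\tau/8)=8\ell C_1/\tau$. Since $\tau$ is large, we obtain a forest with probability at least $2^{-m}$.

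If $s<D$, every forest is spread, so assume $s\ge D$. For $X\subseteq V$, let $N(X)$ be the set of heads of the checks of $\Gamma$ whose recovering sets meet $X$. Suppose that a set $F$ witnesses that a forest is not spread. Form $X$ by sampling $y=\lceil s/D\rceil\le2s/D$ elements of $F$ uniformly and independently. The recovering sets of a heavy vertex contain at least $D$ distinct elements of $F$. So this vertex lies in $N(X)$ with probability at least $1-(1-D/s)^y>1/2$. Hence there is a set $X\subseteq V$ of size $y$ such that at least $\eta m/(2\ell)$ of the $m$ copies have a head in $N(X)$.

Now fix a set $X$ of size $y$. By Lemma~\ref{lem:clean}(iii), $|N(X)|\le yC_1x\le2C_1n/D$. Each vertex is the head of at most $\tau$ checks, so one random map has a head in $N(X)$ with probability at most $16\ell C_1/D$. For large $x$, the number of choices of $X$ is at most
$$\binom ny\le(3xD)^{2s/D}\le2^m .$$
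Thus the probability of obtaining a forest that is not spread is at most
$$2^m\cdot2^m\,(16\ell C_1/D)^{\eta m/(2\ell)}\le4^{-m}$$
for large $x$. Finally, $2^{-m}-4^{-m}\ge4^{-m}$.
\end{IEEEproof}

\vspace*{.05in}
{\em Proof} of Lemma \ref{lem:exp}: We use \eqref{eq:small} to bound the number of spread forests from above. Given a spread forest, let $S$ be the set of its $(a+1)m$ leaves, and let $F_0=\Sat(S)$. For $0\le i\le\ell$, let $\cA_i$ be the set of checks $(v,R)$ of the forest with $v\in F_i$ and $R\cap F_i\ne\emptyset$. For $i<\ell$, put
$$F_{i+1}=\Sat\Big(F_i\cup\bigcup_{(v,R)\in\cA_i}R\Big).$$
The checks of the forest have at most $(\rho\ell+1)m$ vertices. So \eqref{eq:small} and induction give
$$|F_i|\le(2\Lambda)^{i+1}(\rho\ell+1)m\le s,\qquad 0\le i\le\ell .$$

Consider one copy in the forest. If $F_i$, $i<\ell$, does not satisfy the hypothesis of Lemma~\ref{lem:tree} for this copy, then $F_{i+1}$ contains all vertices of some check of the copy that was not contained in $F_i$. The copy has only $\ell$ checks, so the hypothesis holds for some $i\le\ell$. By that lemma, $F_\ell$ contains the head and both endpoints of every edge of the copy. Hence $\cA_\ell$ is the set of all checks of the forest. This set determines the forest up to the order of the copies and the labeling of each copy, that is, up to at most $m^m((\ell+1)!)^m$ possibilities.

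It remains to count the sequences $S,\cA_0,\dots,\cA_\ell$. There are at most
$$\binom n{(a+1)m}\le(6C_2x)^{(a+1)m}$$
choices of $S$. The sets $S,\cA_0,\dots,\cA_{i-1}$ determine $F_i$. To specify $\cA_i$, we choose its set of heads, which is a subset of $F_i$ of size at most $\ell m$. For each head we then choose one check whose recovering set meets $F_i$. There are fewer than $D$ options for a head that is not heavy for $F_i$, and at most $\tau$ options for each of the fewer than $\eta m$ heavy heads. This gives at most $2^sD^{\ell m}\tau^{\eta m}$ choices of $\cA_i$.

Comparing with Lemma~\ref{lem:many} and taking $m$th roots, we get
$$n\tau^\ell\le C_3\,m\,x^{a+1}\big(D^\ell\tau^\eta\big)^{\ell+1}.$$
Since $mx\le n$, it follows that
$$\tau^{\ell-\eta(\ell+1)}\le C_3\,x^aD^{\ell(\ell+1)} .$$
As $\tau\ge x^\gamma$ and $D=\lceil\ln^2x\rceil$, this contradicts \eqref{eq:eta} for large $x$. \hfill$\blacksquare$

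\section{LRC Codes with Large Minimum Distance}
Both constructions evaluate linearized polynomials \cite{Gab} at linearly dependent points, as was done for LRC codes in \cite{SRKV,KF}. Let $q$ be a power of $2$ and let $g_1,\dots,g_n\in\ff_q$. The codewords are the vectors $(f(g_1),\dots,f(g_n))$, where
$$f(Y)=\sum_{i=0}^{k-1}f_iY^{2^i},\qquad f_i\in\ff_q .$$
Each $f$ is $\ff_2$-linear. So a set $R\not\ni v$ is a recovering set of $v$ whenever $g_v=\sum_{u\in R}g_u$. The roots of a nonzero $f$ form an $\ff_2$-subspace of dimension at most $k-1$. If every such subspace contains $g_v$ for at most $z<n$ indices $v$, then the code has dimension $k$ and
\begin{equation}\label{eq:z}
\Delta\le z-k+1 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:random}}
Choose $q$ with $16n^{r-\alpha}\le q<32n^{r-\alpha}$, and choose the points $g_v$ uniformly and independently.

The distance follows from a standard union bound. Let $y=\lfloor(k-1)/(r-1-\alpha')\rfloor+1$. If $k-1+y$ of the points lie in a subspace of dimension at most $k-1$, then some $k-1$ of them span the other $y$. The probability that this happens is at most
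$$n^{k-1}\Big(\frac{2^kn}q\Big)^y\le\Big(\frac{2^kn^{r-\alpha'}}q\Big)^y\le n^{-(\alpha'-\alpha)/2}=o(1).$$
Otherwise \eqref{eq:z} gives $\Delta\le y-1$, as required.

To find the recovering sets, split $[n]$ into nearly equal halves $V_1,V_2$, and let $t=\lfloor cn^\alpha\rfloor$. Consider the sums of the points over the $M=\binom{|V_1|}{r-1}$ subsets of $V_1$ of size $r-1$. A given sum coincides with another one with probability at most $M/q\le1/16$. So with probability at least $3/4$, at least $3M/4$ of the subsets have a sum shared with no other subset. Fix points in $V_1$ with this property, and let $v\in V_1$.

Expose the points $g_u$, $u\in V_2$, one at a time. If $g_u+g_v$ is the sum over an $(r-1)$-subset $B\subseteq V_1\setminus\{v\}$ disjoint from the sets recorded so far, record one such set $B\cup\{u\}$. The recorded sets are disjoint recovering sets of $v$. While there are fewer than $t$ of them, at most $rt$ elements of $V_1$ are excluded. These elements meet at most $r^2tM/|V_1|\le M/4$ subsets if $c$ is small. So each step succeeds with conditional probability at least $M/(2q)\ge c'n^{\alpha-1}$, where $c'>0$ depends only on $r$.

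There are at least $n/3$ steps. If $c\le c'/6$, the Chernoff bound shows that we record $t$ sets except with probability $\exp(-\Omega(n^\alpha))$. Take a union bound over $v$, and repeat the argument with the halves exchanged. The total probability of failure is at most $1/2+o(1)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:graph}}
We may assume that $t\ge5$. Put $\sigma=(r+\epsilon)/(r-1)\le3$ and $u=\max(k,2r)$. Call a graph {\em dense} if it has $y$ vertices, $3\le y\le u$, and exactly $\lfloor\sigma(y-2)\rfloor+2$ edges. This number of edges is at most $3y$. We use the deletion method to find a graph with no dense subgraph in which every edge lies on $t$ cycles of length $r+1$. Below, a cycle always means a cycle of this length.

Let $N=\lceil(kt)^{C'/\epsilon}\rceil$, where $C'=C'(r)$ is large. Consider the random graph $G(N,p)$, with $p$ defined by
$$N^{r-1}p^r=\mu,\qquad \mu=8(r+1)t .$$
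Then $Np\ge1$, and $\zeta=Np^\sigma$ equals $\mu^{\sigma/r}N^{-\epsilon/r}$. The expected number of edges is at most $N^2p/2$. The expected number of cycles is at least $(Np)^{r+1}/(4(r+1))=2tN^2p$. The expected number of dense subgraphs on $y$ vertices is at most
$$N^yu^{6y}p^{1+\sigma(y-2)}=N^2p\,u^{6y}\zeta^{y-2}.$$

Condition on the presence of a dense subgraph $H$. A cycle that shares an edge with $H$ has $i\le r-1$ vertices outside $H$. If $i\ge1$, it has at least $i+1$ edges outside $H$, and $N^ip^{i+1}\le\mu$. So the conditional expected number of these cycles is at most $(2u)^{r+1}\mu$. Hence the expected number of cycles that share an edge with some dense subgraph is at most
$$N^2p\,\mu(2u)^{r+1}\sum_{y=3}^uu^{6y}\zeta^{y-2}\le tN^2p ,$$
where the inequality holds for large $C'$ because $\zeta\le\mu^2(kt)^{-C'/r}$.

Delete all edges of dense subgraphs. For some outcome, the number of remaining cycles is more than $t$ times the number of remaining edges. Now repeatedly delete an edge that lies on fewer than $t$ cycles. This preserves the inequality, so we end with a graph $G$ that has at least one edge and has the desired properties. Discard its isolated vertices.

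Two distinct cycles of $G$ share at most one edge. Otherwise their union has $e\le2r$ edges and $y\le e-1$ vertices. Since $\epsilon\le\frac1{2r}$,
$$\frac{e-1}{y-2}\ge\frac{2r-1}{2r-3}>\sigma ,$$
so the union contains a dense subgraph. It follows that $G$ has minimum degree at least $t+1\ge6$. A component with $y\le u$ vertices would then have at least $3y$ edges and contain a dense subgraph. So every component has more than $k$ vertices.

Let $\xi_1,\dots,\xi_N$ be a basis of $\ff_{2^N}$ over $\ff_2$. Take as evaluation points the sums $\xi_i+\xi_j$ over the edges $ij$ of $G$, so that $n\le N^2$. The points on a cycle add up to zero. Hence every coordinate has $t$ disjoint recovering sets of size $r$.

Consider a nonempty set $Z$ of edges whose points span a space of dimension at most $k-1$. If the components of the graph formed by $Z$ have $y_1,y_2,\dots$ vertices, then $\sum_i(y_i-1)\le k-1$. In particular $y_i\le k$, so $Z$ does not contain all edges of $G$. Since $G$ has no dense subgraph and $\sigma\ge1$,
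$$|Z|\le\sum_i\big(1+\sigma(y_i-2)\big)\le1+\sigma(k-2).$$
By \eqref{eq:z}, $\Delta\le(\sigma-1)(k-2)=(1+\epsilon)(k-2)/(r-1)$. \hfill$\blacksquare$

\end{document}
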